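# From accelerated fixed-step algorithms to inertial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated optimization algorithms are often explained as discretizations of damped second-order differential equations. We prove a converse, in which the convergence rate is the hypothesis and the equation is the conclusion.

Consider $N$-step algorithms with arbitrary time-varying scalar coefficients, fixed in advance. Assume that, on $L$-smooth convex functions in all dimensions, the $k$-th iterate has error at most $KL\|x_0-x^\star\|^2/k^2$ for every $k$, with $K$ independent of $N$. We show that in the small-step limit, along a subsequence, the distribution of the iterates converges to that of a system of particles with inertia, which satisfies an energy inequality. This holds simultaneously for all convex objectives with a minimizer and a bounded, Lipschitz Hessian. A Lipschitz gradient suffices if the algorithms also tolerate inexact gradients.

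We then consider time-invariant algorithms with one gradient per step, any finite memory, and rate $1-r/\sqrt L$ on $m$-strongly convex, $L$-smooth functions. Here the subsequential limit is a single particle that obeys Newton's law, with a friction that may have memory. Its mass satisfies the sharp bounds $1/2\le M\le m/(2r^2)$, and only Polyak's equation with friction parameter $3/\sqrt2$ attains the upper one.

## 1. Introduction

This paper asks whether an optimization algorithm can be accelerated without being a discretization of an equation with inertia.

On a convex function $f$ with $L$-Lipschitz gradient, $k$ steps of gradient descent leave an error $\mathcal O(L/k)$. Nesterov's method [13] improves this to

$$f(y_k)-f(x^\star)\le \frac{KL\|x_0-x^\star\|^2}{k^2},\tag{1.1}$$

where $x^\star$ is a minimizer and $K$ is an absolute constant. If $f$ is also $m$-strongly convex and $\kappa=L/m$, a version with constant coefficients improves the convergence factor from $1-\mathcal O(1/\kappa)$ to $1-\mathcal O(1/\sqrt\kappa)$.

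Now keep $f$ fixed, let the parameter $L$ in the algorithm grow, and attach $y_k$ to the time $k/\sqrt L$. The first version converges to the equation of Su, Boyd and Candès [19],

$$\ddot x+\frac3t\dot x+\nabla f(x)=0,\tag{1.2}$$

and the second to Polyak's equation [16],

$$\ddot x+\bar b\sqrt m\,\dot x+\nabla f(x)=0,\tag{1.3}$$

with $\bar b=2$.

These limits underlie a large literature, see e.g. [18, 23]. Sanz-Serna and Zygalakis [17] used the Linear Matrix Inequality framework of [4, 11] to construct Lyapunov functions for a two-parameter family of Nesterov methods, and proved that they converge to Lyapunov functions of (1.3). The rates were improved in [2]. Both papers stress that a discretization of (1.3) need not be accelerated, and the Heavy Ball method indeed is not [6].

The opposite implication is less well understood, because passages to the limit start from algorithms whose coefficients are already known to behave well. Kim and Yang [9] describe the limits of fixed-step methods whose coefficients converge to a kernel. Muehlebach and Jordan [12] prove lower bounds within a prescribed class of differential equations.

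The closest work we know is that of Pasechnyuk-Vilensky and Takáč [14]. They treat time-invariant families with fixed memory and convergent coefficients, *assume* that the limiting characteristic polynomial has a double root at 1, and show that the rate of (1.3) then bounds the rate of the family. For arbitrary coefficients, there are uniqueness results for exactly optimal methods [7, 22], but these do not cover (1.1) with a general $K$.

We make no assumption on the size, sign, regularity or convergence of the coefficients. Our contributions are as follows.

1. For each fixed-step algorithm that satisfies (1.1) at all iterates, we construct a momentum variable and a Lyapunov function (Theorem 3.1). If the algorithm also tolerates inexact gradients, the coefficients of its latest $n$ gradients have total size $\mathcal O(n^2/L)$, as for a massive particle (Corollary 3.2).

2. Any sequence of algorithms satisfying (1.1) at all iterates, with a common $K$ and increasing length, has a subsequence that converges in distribution to an inertial particle system (Theorem 4.1). The coefficients of the system do not depend on the objective. The objective is required to be convex with a bounded, Lipschitz Hessian, or only with a Lipschitz gradient if the algorithms tolerate inexact gradients.

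3. For time-invariant algorithms with one gradient per step that are accelerated on strongly convex functions, the subsequential limit is Newton's equation for one particle, and it inherits the decay exponent (Theorem 5.1). The memory may grow with $\kappa$. With two state vectors the limit is always (1.3), up to a rescaling of time. Theorem 5.2 gives sharp bounds on the mass and identifies the extremal equation.

Section 2 contains definitions and the matrix inequality on which the analysis rests. The Lyapunov function is constructed in Section 3 and the limit is taken in Section 4. Section 5 treats time-invariant algorithms, and Section 6 discusses the scope of the results.

## 2. Preliminaries

For $0\le m<L$, the class $\mathcal F_{m,L}$ consists of the $m$-strongly convex functions on $\mathbb R^d$ that have an $L$-Lipschitz gradient and a minimizer. A bound on this class is required to hold for every $d$, $f$, minimizer $x^\star$ and starting point. We write $R=\|x_0-x^\star\|$. In constructions and proofs we take $x^\star=0$ and $f(x^\star)=0$.

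### 2.1 Optimization methods

A *fixed-step algorithm* is a recursion

$$y_k=x_0-\sum_{j<k}H_{kj}u_j,\qquad u_k=\nabla f(y_k),\qquad k=1,\dots,N,\tag{2.1}$$

with real coefficients that do not depend on $f$ or $x_0$. It is *accelerated with constant $K\ge1$* if (1.1) holds on $\mathcal F_{0,L}$ for $k=1,\dots,N$.

Following Devolder, Glineur and Nesterov [1], we call $u$ a *$\delta$-inexact gradient* at $y$ if, for some number $\tilde f$ and all $x$,

$$0\le f(x)-\tilde f-\langle u,x-y\rangle\le\frac L2\|x-y\|^2+\delta .$$

For $\delta=0$ this means $u=\nabla f(y)$. The algorithm is *robustly accelerated* if, whenever $f\in\mathcal F_{0,L}$ and each $u_j$ is a $\delta_j$-inexact gradient at $y_j$,

$$f(y_k)-f(x^\star)\le K\Big(\frac{LR^2}{k^2}+\sum_{j<k}\delta_j\Big),\qquad k=1,\dots,N.\tag{2.2}$$

The usual Lyapunov analysis shows that Nesterov's method has both properties (cf. [1, 8]).

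### 2.2 Matrix inequalities

This subsection adapts the performance estimation technique of [3, 20]. Set $h=1/\sqrt L$, $t_k=kh$, and

$$w_i=y_i-h^2u_i,\qquad \phi_i=f(y_i)-\frac{h^2}2\|u_i\|^2,\qquad \beta_{ij}=\phi_j-\phi_i-\langle u_i,w_j-w_i\rangle .\tag{2.3}$$

The indices may take the value $\star$, with $w_\star=u_\star=0$ and $\phi_\star=0$. For $f\in\mathcal F_{0,L}$ and exact gradients, $\beta_{ij}\ge0$ and $f(w_i)\le\phi_i$ [13, Theorem 2.1.5].

**Lemma 2.1.** *Let finitely many triples $(w_i,u_i,\phi_i)$ satisfy $\beta_{ij}\ge-\delta_i$, where $\delta_i\ge0$ and $\delta_\star=0$. Then there is $f\in\mathcal F_{0,L}$ with minimum $f(0)=0$ such that $u_i$ is a $\delta_i$-inexact gradient at $y_i=w_i+h^2u_i$ and $f(y_i)\ge\phi_i-\delta_i$.*

*Proof.* Let $\varphi(w)=\max_i\{\phi_i-\delta_i+\langle u_i,w-w_i\rangle\}$, with $i=\star$ included. Then $\varphi\ge0$, $\varphi(w_j)\le\phi_j$ and $\varphi(0)=0$. The Moreau envelope $f(x)=\min_w\{\varphi(w)+\frac L2\|x-w\|^2\}$ belongs to $\mathcal F_{0,L}$ and has minimum $f(0)=0$. With $\tilde f=\phi_i-\delta_i+\frac{h^2}2\|u_i\|^2$,

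$$\tilde f+\langle u_i,x-y_i\rangle\le f(x)\le\phi_i+\frac L2\|x-w_i\|^2=\tilde f+\langle u_i,x-y_i\rangle+\frac L2\|x-y_i\|^2+\delta_i.\qquad\square$$

We call a square matrix $\Lambda$ *dominant* if its off-diagonal entries are $\le0$ and its row sums $r_i$ and column sums $c_j$ are positive. Put $[v,v']=\sum_{i,j}\Lambda_{ij}\langle v_i,v'_j\rangle$. Direct expansion gives

$$[u,w]=\sum_jc_j\phi_j+\sum_ir_i\beta_{i\star}+\sum_{i\ne j}|\Lambda_{ij}|\beta_{ij},\tag{2.4}$$

$$2[v,v]=\sum_j(r_j+c_j)\|v_j\|^2+\sum_{i\ne j}|\Lambda_{ij}|\,\|v_i-v_j\|^2.\tag{2.5}$$

**Lemma 2.2.** *Let (2.1) be accelerated with constant $K$, and let $\sigma_k\ge0$ satisfy $K\sum_k\sigma_k/t_k^2<1/2$. Then there is a dominant $N\times N$ matrix $\Lambda$, with $c_k\ge\sigma_k$, such that*

$$\tfrac12x_0^2-[u,w]\ge0\tag{2.6}$$

*for all real numbers $x_0,u_1,\dots,u_N$, where $w_k=x_0-\sum_{j<k}H_{kj}u_j-h^2u_k$. If the algorithm is robustly accelerated and $\bar D>K\sum_k\sigma_k$, we may also require $\Lambda_{kk}\le\bar D$ for all $k$.*

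*Proof.* We treat the robust case. For the other, delete the variables $\delta_i$.

Let $G$ stand for the Gram matrix of $x_0,u_1,\dots,u_N$, so that each $\beta_{ij}$ is linear in $(G,\phi)$. Consider the closed cone $\mathcal K$ of triples $(G,\phi,\delta)$ with $G\succeq0$, $\delta\ge0$ and $\beta_{ij}+\delta_i\ge0$. By Lemma 2.1 and (2.2), on $\mathcal K$ we have

$$\phi_k\le K\|x_0\|^2/t_k^2+K\sum_j\delta_j.$$

If $x_0=0$ and $\delta=0$, the algorithm stays at the minimizer and the whole triple vanishes. Therefore

$$J=\tfrac12\|x_0\|^2+\bar D\sum_k\delta_k-\sum_k\sigma_k\phi_k$$

is positive on $\mathcal K\setminus\{0\}$, and so lies in the interior of the dual cone.

The dual cone is the closure of the convex cone generated by the constraints, and a convex set contains the interior of its closure. Applying this to $J$ minus a small multiple of $\sum(\beta_{ij}+\delta_i)$, we obtain

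$$J=\operatorname{tr}(TG)+\sum_{i\ne j}\lambda_{ij}(\beta_{ij}+\delta_i)+\sum_i\lambda_i\delta_i,\qquad T\succeq0,\quad\lambda_{ij}>0,\quad\lambda_i\ge0 .$$

Define $\Lambda$ by $\Lambda_{ij}=-\lambda_{ij}$ for $i\neq j$ and $r_i=\lambda_{i\star}$. Now use (2.4) and $\beta_{\star k}=\phi_k$. The coefficients of $\phi_k$ give $c_k=\lambda_{\star k}+\sigma_k$, those of $\delta_k$ give $\Lambda_{kk}\le\bar D$, and the terms in $G$ give (2.6). $\square$

### 2.3 Continuous-time systems

Let $e_0,e_1,\dots$ be the canonical basis of $\ell^2$. Momenta are square-summable sequences $V=(V_i)$ of vectors in $\mathbb R^d$. For $b\in\ell^2$ and $g\in\mathbb R^d$ we write $b\cdot V=\sum_i b_iV_i$ and $bg=(b_ig)_i$.

An *inertial system* on $[0,1]$ is specified by a random vector $(\tau,b,\alpha,\varepsilon,\omega,\omega')$, each of whose values labels a particle. Its components are:

- the time $\tau$ at which the particle feels the force, uniformly distributed on $[0,1]$;
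- couplings $b\in\ell^2$ and $\alpha\in[0,\sqrt2]$, and a scale $\varepsilon\in[0,\infty]$;
- functions $\omega,\omega'\in L^2([0,1];\ell^2)$, vanishing on $(\tau,1]$, that convert momentum into velocity.

Let $\mathbb E_t$ denote expectation conditional on $\tau=t$, and set

$$a(t)=\mathbb E_t[\alpha b],\qquad S(t)=\int_0^ta(s)\cdot e_0\,ds.$$

We require that, almost surely and for almost all $s,t$,

$$\|b\|^2\le2,\quad\alpha^2\le S(\tau),\quad \mathbb E_t\big[\alpha^2\|\omega(s)\|^2+\|\omega'(s)\|^2\big]\le4,\quad \mathbb E\big[\tau^{3/2}\|\omega(s)\|^2\big]\le32K.\tag{2.7}$$

Each particle has a position $X$ and a companion at $X-\varepsilon Y$. All particles share one deterministic momentum $V$. The equations of motion are

$$\dot X=\omega(t)\cdot V,\qquad \dot Y=\omega'(t)\cdot V,\qquad \dot V=-\mathbb E_t\Big[b\,\big(\alpha\nabla f(X)+\Delta_\varepsilon(X,Y)\big)\Big],\tag{2.8}$$

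with $X(0)=x_0$, $Y(0)=0$ and $V(0)=0$. Here

$$\Delta_\varepsilon(x,y)=\frac{\nabla f(x)-\nabla f(x-\varepsilon y)}{\varepsilon},\qquad\Delta_0(x,y)=\nabla^2f(x)y,\qquad\Delta_\infty=0$$

is a tidal force, which vanishes when the gradient is constant. The gradient acts only on the momentum, and reaches the positions after two integrations. The *centre of mass* $\bar x$ is defined by

$$S(t)\big(\bar x(t)-x_0\big)=\int_0^ta(s)\cdot V(s)\,ds.\tag{2.9}$$

**Remark 2.3.** Suppose that $\omega'=0$, that $X(\tau)=\bar x(\tau)$, and that $a$ is smooth. Then

$$\frac{d^2}{dt^2}\big[S(\bar x-x_0)\big]=\dot a\cdot V-\|a\|^2\nabla f(\bar x).$$

This is Newton's law with mass $S/\|a\|^2$, which is at least $1/2$ by (2.7). For instance, $b=e_0$, $\alpha=\tau/2$ and $\omega(s)=2s\tau^{-2}e_0$ for $s\le\tau$ give $S=t^2/4$ and equation (1.2).

**Remark 2.4.** The bounds (2.7) exclude the gradient flow. For $f=\lambda x^2/2$ the system is linear and makes sense for complex $\lambda$. It satisfies $\|\dot V\|\le|\lambda|(2|x_0|+4\int_0^t\|V\|)$, whence $\|V\|\le|x_0|\sqrt{|\lambda|}\sinh(2\sqrt{|\lambda|}\,t)$. The positions are thus entire functions of $\lambda$ of order at most $1/2$. The gradient flow gives $e^{-\lambda t}x_0$, which has order 1.

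## 3. A Lyapunov function for an arbitrary accelerated algorithm

We fix an accelerated algorithm and a matrix $\Lambda$ provided by Lemma 2.2.

### 3.1 The construction

*First step.* We eliminate the indices in reverse order. Elimination by scalar Schur complements is also used in [22, Appendix C.5], to prove the uniqueness of an optimal method.

Put $\Lambda^N=\Lambda$. Given a dominant $k\times k$ matrix $\Lambda^k$, define, for $i,j<k$,

$$D_k=\Lambda^k_{kk},\quad P_{kj}=-\frac{\Lambda^k_{kj}}{D_k},\quad Q_{ki}=-\frac{\Lambda^k_{ik}}{D_k},\quad\Lambda^{k-1}_{ij}=\Lambda^k_{ij}-D_kQ_{ki}P_{kj},$$

and let $p_k=1-\sum_jP_{kj}$ and $q_k=1-\sum_iQ_{ki}$. The row and column sums satisfy

$$r^k_k=D_kp_k,\quad c^k_k=D_kq_k,\quad r_i^{k-1}=r_i^k+D_kp_kQ_{ki},\quad c_j^{k-1}=c_j^k+D_kq_kP_{kj}.$$

Hence $p_k,q_k\in(0,1]$ and $\Lambda^{k-1}$ is dominant. Elimination never decreases the row sums, the column sums or the moduli of the off-diagonal entries. Also $D_k\le\Lambda_{kk}$.

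Let $[\cdot,\cdot]_k$ be the form associated with $\Lambda^k$. For any sequence $v$, write

$$\hat v_k=v_k-\sum_{i<k}Q_{ki}v_i,\qquad\check v_k=v_k-\sum_{j<k}P_{kj}v_j.$$

Then

$$[v,v']_k=\sum_{j\le k}D_j\langle\hat v_j,\check v'_j\rangle,\tag{3.1}$$

and (2.5) implies

$$D_k\Big(q_k\|v_k\|^2+\sum_{i<k}Q_{ki}\|v_k-v_i\|^2\Big)\le2[v,v]_k.\tag{3.2}$$

*Second step.* We construct the momentum. Let $F_k=\frac12x_0^2-[u,w]_k$, a quadratic form in the real variables $x_0,u_1,\dots,u_k$. If the later variables are chosen so that $\hat u_j=0$ for $j>k$, then $F_k=F_N$ by (3.1). Hence $F_k\ge0$ by (2.6).

Put $Z_0=e_0x_0$. Assume inductively that $F_{k-1}=\frac12\|Z_{k-1}\|^2$, where $Z_{k-1}$ is linear in $x_0,u_1,\dots,u_{k-1}$ and takes values in the span of $e_0,\dots,e_{k-1}$. We may write $\check w_k=n_k-h^2\hat u_k$, with $n_k$ independent of $u_k$. Then

$$F_k=\tfrac12\|Z_{k-1}\|^2-D_kn_k\hat u_k+D_kh^2\hat u_k^2 .$$

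This is nonnegative for every value of $\hat u_k$, so $D_kn_k^2\le2h^2\|Z_{k-1}\|^2$. It follows that $\sqrt{D_k}\,n_k=h\,b_k\cdot Z_{k-1}$ for some $b_k$ in the span of $e_0,\dots,e_{k-1}$ with $\|b_k\|^2\le2$. By adding a multiple of $e_k$ we arrange that $\|b_k\|^2=2$. Define $Z_k$ by the first of the following relations; the second is then an identity:

$$\frac{Z_k-Z_{k-1}}h=-\sqrt{D_k}\,b_k\hat u_k,\qquad \sqrt{D_k}\,\frac{\check w_k}h=b_k\cdot\frac{Z_{k-1}+Z_k}2.\tag{3.3}$$

Completing the square gives $F_k=\frac12\|Z_k\|^2$, which closes the induction. All these identities extend coordinatewise to $x_0,u_j\in\mathbb R^d$.

*Third step.* We solve for the positions. Let $Z(t)$ be the piecewise linear interpolant of the values $Z_k$ at the times $t_k$, and put $V(t)=Z(t)-e_0x_0$. With $\Gamma=(I-P)^{-1}$, define

$$\omega_k(s)=\Gamma_{kj}D_j^{-1/2}b_j,\qquad t_{j-1}<s\le t_j .$$

This vanishes for $s>t_k$. The second relation in (3.3) gives $w_k=\int\omega_k\cdot Z\,ds$. The case $u=0$ shows that $\int\omega_k\cdot e_0\,ds=1$, so

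$$w_k=x_0+\int_0^{t_k}\omega_k(s)\cdot V(s)\,ds.\tag{3.4}$$

If $v$ is the $j$-th column of $\Gamma$, then $\check v_i=0$ for $i\ne j$ and $\check v_j=\hat v_j=1$. By (3.1), $[v,v]_k=D_j$ for $k\ge j$. We deduce the basic estimate

$$2[\omega(s),\omega(s)]_k\le4\qquad\text{for all }k\text{ and }s.\tag{3.5}$$

*Fourth step.* We introduce the centre of mass. Put

$$S_k=\sum_{j\le k}c_j^k,\qquad\bar x_k=\frac1{S_k}\sum_{j\le k}c_j^kw_j,\qquad\alpha_k=\sqrt{D_k}\,q_k.$$

Formula (3.1) with $v\equiv1$ gives $S_k\bar x_k=\sum_{j\le k}D_jq_j\check w_j$. Using (3.3), first with $u=0$ and then in general, we find

$$S_k=h\sum_{j\le k}\alpha_jb_j\cdot e_0,\qquad S_k(\bar x_k-x_0)=\sum_{j\le k}\int_{t_{j-1}}^{t_j}\alpha_jb_j\cdot V\,ds.\tag{3.6}$$

Since $\alpha_k^2\le c_k^k\le S_k$, we have $S_k-S_{k-1}\le h\sqrt{2S_k}$. Therefore

$$\alpha_k^2\le S_k\le2t_k^2.\tag{3.7}$$

The construction leads to the following result.

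**Theorem 3.1.** *Let (2.1) be accelerated and let $\Lambda$ be as in Lemma 2.2. For every $f\in\mathcal F_{0,L}$, the iterates satisfy (3.3) and (3.4), and the sequence*

$$\mathcal E_k=\frac12\|Z_k\|^2+\sum_{j\le k}c^k_j\phi_j+\sum_{i\le k}(r_i^k-r_i)\beta_{i\star}+\sum_{\substack{i,j\le k\\ i\ne j}}\big(|\Lambda^k_{ij}|-|\Lambda_{ij}|\big)\beta_{ij}$$

*is nonincreasing. In particular,*

$$S_k\big(f(\bar x_k)-f(x^\star)\big)+\tfrac12\|V(t_k)+e_0(x_0-x^\star)\|^2\le\tfrac12R^2.\tag{3.8}$$

*Proof.* Combine $F_k=\frac12\|Z_k\|^2$ with (2.4) for $\Lambda^k$. This gives

$$\mathcal E_k=\tfrac12R^2-\sum_{i\le k}r_i\beta_{i\star}-\sum_{i,j\le k,\ i\neq j}|\Lambda_{ij}|\beta_{ij},$$

which is nonincreasing. The last two sums in the definition of $\mathcal E_k$ are nonnegative. Finally, $\sum_jc_j^k\phi_j\ge\sum_jc_j^kf(w_j)\ge S_kf(\bar x_k)$. $\square$

### 3.2 Two consequences

**Corollary 3.2.** *If (2.1) is accelerated with constant $K$, then $\|w_k-x_0\|\le8\sqrt K\,R$ for all $k$ and all $f\in\mathcal F_{0,L}$. If it is robustly accelerated, then also*

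$$\sum_{k-n<j<k}|H_{kj}|\le\frac{4\sqrt K\,n^2}{L},\qquad1\le n\le k\le N.\tag{3.9}$$

*Proof.* Fix $k$ and apply Lemma 2.2 with $\sigma_k=t_k^2/(4K)$ and all other weights zero. By (2.5) and (3.5), $\|\omega_k(s)\|\le4\sqrt K/t_k$. By (3.8), $\|V\|\le2R$. The first claim follows from (3.4).

In the robust case take $\bar D=t_k^2/2$. In the identities (3.3) and (3.4) put $x_0=0$, $u_j=\operatorname{sign}H_{kj}$ for $k-n<j<k$, and $u_j=0$ otherwise. Then $V$ vanishes up to time $t_{k-n}$. Moreover $|\hat u_j|\le2$, so $\|\dot V\|\le2t_k$. Thus $|w_k|\le4\sqrt K(nh)^2$, which is (3.9). $\square$

Inequality (3.9) says that a unit force acting for a time $nh$ causes a displacement $\mathcal O((nh)^2)$, whatever the algorithm.

## 4. The differential equation

We now take a sequence of algorithms (2.1), with $N\to\infty$, all accelerated with the same $K$. They may be truncations of one algorithm, or they may be unrelated. After rescaling $f$ we may assume $L=N^2$, so that $h=1/N$ and $t_N=1$. This is the scaling that leads from Nesterov's method to (1.2).

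### 4.1 The construction

Nothing in this subsection depends on $f$, $d$ or $x_0$.

*First step.* Apply Lemma 2.2 with

$$\sigma_k=\frac{h\,t_k^{3/2}}{8K}\quad(k<N),\qquad\sigma_N=\frac1{4K}.\tag{4.1}$$

These weights are admissible because $h\sum_{k<N}t_k^{-1/2}<2$. In the robust case take $\bar D=1$. Then carry out the construction of Section 3.

*Second step.* We may apply to all the $b_k$ an orthogonal transformation of $\ell^2$ that fixes $e_0$. We choose it so that the compression of $h\sum_kb_kb_k^{\mathsf T}$ to $e_0^\perp$ is diagonal, with nonincreasing entries. Its trace is at most 2, so its $n$-th entry is at most $2/n$.

Let $\mathsf P_n$ be the projection onto the closed span of $e_n,e_{n+1},\dots$. For $n\geq1$ and every $g\in L^2([0,1];\mathbb R^d)$ it follows that

$$\Big\|\mathsf P_n\int_0^1b_{\lceil Ns\rceil}\,g(s)\,ds\Big\|\le\sqrt{2/n}\;\|g\|_{L^2}.\tag{4.2}$$

*Third step.* Draw $\tau$ uniformly from $[0,1]$ and put $k=\lceil N\tau\rceil$. Then draw an index $j$, equal to $i<k$ with probability $Q_{ki}$ and to $k$ with probability $q_k$. Define

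$$\Theta^N=(\tau,b,\alpha,\varepsilon,\omega,\omega')=\Big(\tau,\ b_k,\ \alpha_k,\ D_k^{-1/2},\ \omega_k,\ \sqrt{D_k}\,(\omega_k-\omega_j)\Big).$$

The third bound in (2.7) holds by (3.2) and (3.5). The fourth holds by (2.5), (3.5) and (4.1). In the robust case $\varepsilon\ge1$.

*Fourth step.* List $\tau,\alpha,\varepsilon$, the coordinates of $b,\omega,\omega'$ in fixed orthonormal bases, and the $L^2$ norms of $\omega$ and $\omega'$. Each of these countably many variables is tight as $N\to\infty$, since $[0,\infty]$ is compact and the bounds just noted hold.

By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and realize the $\Theta^N$ on one probability space so that all these variables converge almost surely. Then $b,\omega,\omega'$ converge weakly almost surely. We call the limit $\Theta$.

*Fifth step.* We check that $\Theta$ is an inertial system. Its component $\tau$ is uniform, $\|b\|^2\le2$, and $\omega,\omega'$ vanish on $(\tau,1]$.

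By (3.6), the piecewise linear interpolant of the $S_k$ is $\mathbb E[1_{\tau\le t}\,\alpha b\cdot e_0]$, computed with $\Theta^N$. These functions are 2-Lipschitz and converge pointwise to $S$, hence uniformly. So (3.7) gives $\alpha^2\le S(\tau)$.

Finally, integrate the last two bounds in (2.7) over arbitrary intervals of $s$ and $t$. The integrated bounds pass to the limit by weak lower semicontinuity and Fatou's lemma, so the bounds themselves hold almost everywhere.

We can now state the main result.

**Theorem 4.1.** *Consider fixed-step algorithms with $N\to\infty$ and $L=N^2$, all accelerated with the same constant $K$. There are a subsequence and an inertial system with the following properties. They hold for every $d$, every $x_0$, and every convex $f$ that has a minimizer and a bounded, Lipschitz continuous Hessian.*

1. *The equations (2.8), in integral form, have a unique solution with $V$ continuous. The discrete momenta converge to $V$ uniformly on $[0,1]$.*

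2. *For every bounded continuous function $\psi$,*
$$\frac1N\sum_{k=1}^N\psi(k/N,y_k)\longrightarrow\mathbb E\,\psi\big(\tau,X(\tau)\big).$$

3. *For $0<t\le1$,*
$$S(t)\big(f(\bar x(t))-f(x^\star)\big)+\tfrac12\|V(t)+e_0(x_0-x^\star)\|^2\le\tfrac12\|x_0-x^\star\|^2,$$
*where $t^{5/2}/(20K)\le S(t)\le t^2/2$ and $S(1)\ge1/(4K)$.*

*If the algorithms are robustly accelerated with constant $K$, the system may be chosen with $\varepsilon\ge1$, so that it involves no Hessians. Then 1–3 hold for every convex $f$ that has a minimizer and a Lipschitz gradient.*

*Proof.* We use the subsequence and the system constructed above. Let $\bar L$ be a Lipschitz constant of $\nabla f$, take $N$ so large that $2\bar Lh^2\le1$, and write $V^N$ for the discrete momentum.

(1) *Compactness.* The map $y\mapsto y-h^2\nabla f(y)$ is invertible, and

$$\|u_i-u_j\|\le2\bar L\|w_i-w_j\|,\tag{4.3}$$

including the case $j=\star$. By Corollary 3.2, the $u_k$ are bounded uniformly in $k$ and $N$.

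We have $w_i=\int\omega_i\cdot Z\,ds$ and $\|Z\|\le R$. Minkowski's inequality for the norm (2.5), together with (3.5), gives $2[w,w]_k\le4R^2$. By (2.5) and (4.3), $2[u,u]_k\le16\bar L^2R^2$.

With the random indices $k,j$ of the third step, put $g^N=\alpha u_k+(u_k-u_j)/\varepsilon$. Its expectation conditional on $\tau$ is $\sqrt{D_k}\,\hat u_k$. Hence (3.3) and (3.2) yield

$$V^N(t)=-\mathbb E\big[1_{\tau\le t}\,b\,g^N\big],\qquad\mathbb E_t\|g^N\|^2\le32\bar L^2R^2.\tag{4.4}$$

The $V^N$ are therefore uniformly Lipschitz. By (4.2), $\|\mathsf P_nV^N(t)\|\le8\bar LR/\sqrt n$. By the Arzelà–Ascoli theorem, the $V^N$ are relatively compact for uniform convergence in norm. Let $V$ be the limit of a convergent subsequence, and define $X,Y$ from $V$ and $\Theta$ by the first two equations in (2.8).

(2) *Passage to the limit.* By (3.4),

$$w_k=x_0+\int_0^1\omega\cdot V^Nds,\qquad\frac{w_k-w_j}\varepsilon=\int_0^1\omega'\cdot V^Nds.$$

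Since $w_i$ determines $y_i$, the variables $y_k,y_j,g^N$ are functions of $\Theta^N$, and we may work on the common probability space.

In each integral one factor converges weakly and the other strongly. So the two displayed quantities converge almost surely to $X(\tau)$ and $Y(\tau)$. By (4.3) and $y_i=w_i+h^2u_i$, the same is true of $y_k$ and $(y_k-y_j)/\varepsilon$. Now

$$g^N=\alpha\nabla f(y_k)+\Delta_\varepsilon\big(y_k,(y_k-y_j)/\varepsilon\big).$$

The function $\Delta$ is jointly continuous for $0<\varepsilon<\infty$. If $f\in C^2$, it is also continuous at $\varepsilon=0$, a value that does not occur in the robust case. Where $\varepsilon\to\infty$, the last term tends to zero because the $u_i$ are bounded.

Thus $g^N$ converges almost surely to $\alpha\nabla f(X(\tau))+\Delta_\varepsilon(X(\tau),Y(\tau))$. By (4.4) it is uniformly integrable. Taking limits in each coordinate of (4.4), we see that $V$ solves (2.8).

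(3) *Uniqueness.* Let $V,\tilde V$ be continuous solutions and put $\eta(t)=\max_{s\le t}\|V(s)-\tilde V(s)\|$. Write $|\omega|$ and $|\omega'|$ for the $L^2$ norms. At time $\tau$,

$$\|X-\tilde X\|\le\sqrt\tau\,|\omega|\,\eta(\tau),\qquad\|Y-\tilde Y\|\le|\omega'|\,\eta(\tau),\qquad\|Y\|\le\sqrt\tau\,|\omega'|\max\|V\|.$$

The function $\Delta_\varepsilon(x,y)$ is $\bar L$-Lipschitz in $y$. In $x$ it has Lipschitz constant $2\bar L/\varepsilon$, and also $\operatorname{Lip}(\nabla^2f)\|y\|$ when the Hessian is Lipschitz. Hence, for a constant $\bar C$,

$$\eta(t)\le\bar C\int_0^t\mathbb E_s\big[\alpha|\omega|+|\omega'|+\chi\big]\,\eta(s)\,ds,$$

where $\chi=\tau|\omega||\omega'|$ if the Hessian is Lipschitz, and $\chi=\sqrt\tau\,|\omega|$ in the robust case.

In both cases the expression in brackets has finite expectation. This follows from (2.7), the Cauchy–Schwarz inequality and $\mathbb E\,\tau^{-1/2}=2$. Gronwall's lemma gives $\eta=0$.

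All convergent subsequences in (1) therefore have the same limit, and no extraction depending on $f$ is needed. This proves item 1. Item 2 follows from the almost sure convergence of $y_k$.

(4) *Energy.* By (3.6), $S_k(\bar x_k-x_0)$ converges to the right-hand side of (2.9) as $t_k\to t$. The lower bounds on $S$ follow from (4.1) and $S_k\ge\sum_{j\le k}\sigma_j$. We may thus take limits in (3.8). The upper bound on $S$ follows from $\dot S\le\|a\|\le\sqrt{2S}$. $\square$

**Remark 4.2.** A differential equation can be made arbitrarily fast by rescaling time, but the limit of algorithms cannot be rescaled in this way, because $S(t)\le t^2/2$. Equality corresponds to (1.2) with mass $1/2$, which is the limit of the optimized gradient method [8].

## 5. Time-invariant algorithms

We fix $m>0$ and turn to the state-space format of [11, 17]:

$$\xi_{k+1}=A\xi_k+B\nabla f(y_k),\qquad y_k=C\xi_k,\qquad k\ge0.\tag{5.1}$$

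The state consists of $n$ vectors in $\mathbb R^d$. The real matrices $A,B,C$ have sizes $n\times n$, $n\times1$ and $1\times n$. We assume that some $\xi^\circ\in\mathbb R^n$ satisfies $A\xi^\circ=\xi^\circ$ and $C\xi^\circ=1$. The algorithm *starts from rest* if $\xi_0=\xi^\circ x_0$.

The algorithm has *rate* $\rho<1$ if, on $\mathcal F_{m,L}$ and for all initial states,

$$\|\xi_k-\xi^\circ x^\star\|\le c\,\rho^k\|\xi_0-\xi^\circ x^\star\|.$$

We consider a sequence of such algorithms with

$$L\to\infty,\qquad(1-\rho)\sqrt L\to r\in(0,\infty).\tag{5.2}$$

The matrices, the memory $n$ and the constant $c$ may vary arbitrarily along the sequence.

### 5.1 The construction

We apply Section 2.2 to $f-\frac m2\|\cdot\|^2\in\mathcal F_{0,L-m}$. In this section, therefore, $h=(L-m)^{-1/2}$ and $u_k=\nabla f(y_k)-my_k$.

The choice $f=mx^2/2$ shows that $A_m=A+mBC$ has spectral radius at most $\rho$. So the function

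$$W(\zeta)=\sum_{k\ge0}W_k\zeta^k=h^2-\zeta C(I-\zeta A_m)^{-1}B$$

is analytic for $|\zeta|<1/\rho$. From $(I-A_m)\xi^\circ=-mB$ we obtain $W(1)=h^2+1/m$; in particular $B\neq0$. Fix $\varrho\in(\rho,1)$.

*First step.* We find a multiplier of Zames–Falb type [24]. This step is known [14, Theorem 4.7]; see also [10, 15]. We include the argument in the form we need.

Let $\mu$ be a probability measure on the circle $|\zeta|=1/\varrho$, and let $\phi\in\mathbb R$. In the real Hilbert space $L^2(\mu;\mathbb C)$ put

$$u_k=\zeta^{-k},\qquad\xi_k=\zeta(I-\zeta A_m)^{-1}B\,\zeta^{-k},\qquad w_k=-W(\zeta)\zeta^{-k},\qquad\phi_k=\varrho^{2k}\phi.$$

Then $\xi_{k+1}=A_m\xi_k+Bu_k$ and $\|\xi_k\|=\varrho^k\|\xi_0\|\neq0$. The inequalities $\beta_{ij}\ge0$ reduce to

$$\phi\ge0,\qquad-\phi-\int\operatorname{Re}W\,d\mu\ge0,\qquad(\varrho^{2j}-1)\phi+\int\operatorname{Re}\big[(\zeta^{-j}-1)W\big]d\mu\ge0\quad(j\in\mathbb Z\setminus\{0\}).$$

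If they all held, Lemma 2.1 would realize arbitrarily long segments of this trajectory on functions in $\mathcal F_{m,L}$. This would contradict the rate $\rho<\varrho$.

The first two inequalities confine $(\mu,\phi)$ to a weakly compact set, so some finite subfamily is already infeasible. The left-hand sides of this subfamily range over the sum of a compact convex set and a line. We strictly separate the compact set from the closed cone formed by the nonnegative orthant plus that line. This gives nonnegative weights $\lambda_-,\lambda_+,\lambda_j$ for which the weighted sum of the left-hand sides is independent of $\phi$ and negative for every $\mu$.

Set $\Pi(\zeta)=\lambda_++\sum_j\lambda_j(1-\zeta^{-j})$. Then

$$\operatorname{Re}(\Pi W)>0\ \text{ on }|\zeta|=1/\varrho,\qquad\Pi(1)=\lambda_+\ge0,\qquad\Pi(\varrho^{-2})=\lambda_-\ge0.$$

After adding a small constant and normalizing, we have $\Pi=1-\sum_{j\ne0}\pi_j\zeta^j$ with $\pi_j\ge0$, and $\Pi$ is positive at $1$ and at $\varrho^{-2}$. Since $\Pi$ is concave in $\log\zeta$, it is positive on $[1,\varrho^{-2}]$.

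*Second step.* The Wiener–Hopf factorization for a killed random walk [5, Section XVIII.3] states that

$$\Pi(\zeta)=c_0\big(1-P(\zeta)\big)\big(1-\tilde Q(1/\zeta)\big),\qquad c_0>0,\tag{5.3}$$

where $P$ and $\tilde Q$ are the generating functions of the strict ascending and descending ladder heights. They are polynomials with nonnegative coefficients, they vanish at 0, and they are less than 1 at 1.

Since $\Pi>0$ on $[1,\varrho^{-2}]$, we also have $P(\varrho^{-2})<1$. Put $Q(\zeta)=\tilde Q(\varrho^2\zeta)$, so that $Q(\varrho^{-2})<1$. On the circle $|\zeta|=1/\varrho$, the last factor in (5.3) equals $|1-Q|^2/(1-Q)$.

Consequently $\Phi=h^{-2}(1-P)W/(1-Q)$ has positive real part on that circle. It is analytic on the closed disc, has real coefficients, and satisfies $\Phi(0)=1$. Herglotz's theorem provides a probability measure $\nu$ on $[-\pi,\pi]$ such that

$$W=h^2\,\frac{1-Q}{1-P}\,\Phi,\qquad\Phi(\zeta)=1+2\sum_{k\ge1}(\varrho\zeta)^k\int\cos k\theta\,d\nu(\theta).\tag{5.4}$$

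By induction, the coefficients $\Gamma_k$ of $1/(1-P)$ satisfy $0\le\Gamma_k\le\varrho^{2k}$. Hence

$$|W_k|\le4(k+1)h^2\varrho^k.\tag{5.5}$$

*Third step.* For sequences indexed by $k\ge0$, let hats and checks denote multiplication of the generating function by $1-Q$ and $1-P$ respectively. We claim that, whenever all $\beta_{ij}\ge0$,

$$\sum_{l=0}^k\varrho^{-2l}\langle\hat u_l,\check w_l\rangle\ge0.\tag{5.6}$$

The matrix of this bilinear form is

$$\Lambda^k_{ij}=\sum_{l\le k}\varrho^{-2l}(1-Q)_{l-i}(1-P)_{l-j},$$

and the formula makes sense for all integers $i,j\le k$.

Let $i\ne j$. The sum over all $l\in\mathbb Z$ equals $-\varrho^{-2i}\pi_{i-j}/c_0$ by (5.3), and the terms with $l>k$ are nonnegative. Thus $\Lambda^k_{ij}\le0$. Summing over all integers $j\le k$ gives at least $(1-P(1))\varrho^{-2i}(1-Q(\varrho^{-2}))>0$, and the column sums are treated in the same way. The block $0\le i,j\le k$ is therefore dominant, and (5.6) follows from (2.4).

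*Fourth step.* Choose $\varrho$ so that $(1-\varrho)/h\to r$. Along a subsequence, the following limits exist.

- The measures with mass $Q_k$ at $kh$ converge weakly to a measure $\bar Q$ with $\int e^{2rt}d\bar Q\le1$.
- The step functions with value $\Gamma_k$ on $[kh,(k+1)h)$ converge weakly-$*$ to a function $\bar\Gamma$ with $0\le\bar\Gamma(t)\le e^{-2rt}$.
- The images of $\nu$ under $\theta\mapsto\theta/h$ converge vaguely to a measure $\bar\nu$ of mass at most 1.

Put

$$\bar\Phi(t)=2e^{-rt}\int\cos\theta t\,d\bar\nu(\theta),\qquad\bar W=\bar\Gamma*\bar\Phi-\bar Q*\bar\Gamma*\bar\Phi .$$

The kernel $\bar W$ is continuous. We write $\mathcal L$ for the Laplace transform.

For real $s>-r$, $h\Phi(e^{-sh})$ is the integral of a Poisson kernel against the rescaled measure. That kernel is $\mathcal O(1/(1+\theta^2))$ on $|\theta|\le\pi/h$, and it converges locally uniformly to $2(s+r)/((s+r)^2+\theta^2)$. Therefore $h\Phi(e^{-sh})\to\mathcal L\bar\Phi(s)$, and (5.4) gives

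$$W(e^{-sh})\longrightarrow\mathcal L\bar W(s)=\big(1-\mathcal L\bar Q(s)\big)\,\mathcal L\bar\Gamma(s)\int\frac{2(s+r)\,d\bar\nu(\theta)}{(s+r)^2+\theta^2}.\tag{5.7}$$

By (5.5) and Vitali's theorem, the convergence is locally uniform in $\operatorname{Re}s>-r$. In particular $\mathcal L\bar W(0)=1/m$.

**Theorem 5.1.** *Every sequence of algorithms (5.1) whose rates on $\mathcal F_{m,L}$ satisfy (5.2) has a subsequence with the following properties.*

1. *Let $f$ have a Lipschitz gradient and let $T>0$. The iterates started from rest satisfy $\max_{kh\le T}\|y_k-x(kh)\|\to0$, where*
$$x(t)=x_0-\int_0^t\bar W(t-t')\big[\nabla f(x(t'))-m(x(t')-x_0)\big]dt'.\tag{5.8}$$

2. *There is $M\in(0,\infty)$ such that $\bar W(t)=t/M+o(t)$ as $t\downarrow0$ and*
$$\mathcal L\bar W(s)=\frac1{Ms^2+s\gamma(s)+m},$$
*where $\gamma$ is analytic in $\operatorname{Re}s>-r$ and $\gamma(s)=o(s)$ as $s\to+\infty$. Thus, in the sense of Laplace transforms, (5.8) is Newton's equation*
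$$M\ddot x+\gamma(d/dt)\,\dot x+\nabla f(x)=0,\qquad x(0)=x_0,\quad\dot x(0)=0.\tag{5.9}$$

3. *For all $\bar L>m$ and $0<r'<r$ there is $\bar C$ such that $\|x(t)-x^\star\|\le\bar Ce^{-r't}\|x_0-x^\star\|$ on $\mathcal F_{m,\bar L}$.*

4. *If all the algorithms have at most $n$ state vectors, then $\gamma$ is a proper rational function with at most $n-2$ poles. For $n=2$ it is a positive constant, and (5.9) is (1.3) up to a rescaling of time.*

*Proof.* (1) From rest, the iterates satisfy

$$y_k=x_0-\sum_{j<k}W_{k-j}E(y_j),\qquad E(y)=\nabla f(y)-m(y-x_0).\tag{5.10}$$

By (5.5) and (5.7), the step functions with values $W_k/h$ are uniformly bounded and converge weakly-$*$ to $\bar W$.

Equation (5.8) has a unique continuous solution $x$. The functions $t'\mapsto E(x(t-t'))1_{t'\le t}$, for $t\le T$, form a compact subset of $L^1(0,T)$. Hence the values $x(kh)$ satisfy (5.10) up to a defect that tends to zero uniformly for $kh\le T$. Since $W_k=\mathcal O(h)$ and $E$ is Lipschitz, the discrete Gronwall lemma gives item 1.

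(2) Since $\mathcal L\bar W(0)\neq0$, the function $\bar\Gamma$ is not zero. On $(-2r,\infty)$, $1/\mathcal L\bar\Gamma$ is positive, and it is concave because it is the limit of the concave functions $(1-P(e^{-sh}))/h$. So $(s+2r)\mathcal L\bar\Gamma(s)$ is nondecreasing. It is at most 1. The numbers

$$\chi_1=1-\bar Q(\{0\}),\qquad\chi_2=\lim_{s\to\infty}(s+2r)\mathcal L\bar\Gamma(s),\qquad\chi_3=\bar\nu(\mathbb R)$$

thus lie in $[0,1]$. Bounding each factor of (5.7) at $s=0$, we obtain

$$\frac1m\le\chi_1\cdot\frac{\chi_2}{2r}\cdot\frac{2\chi_3}r.\tag{5.11}$$

All three numbers are therefore positive. Define $M=1/(2\chi_1\chi_2\chi_3)$. Then (5.7) gives $s^2\mathcal L\bar W(s)\to1/M$ as $s\to+\infty$.

By (5.4), $W$ has no zeros in $|\zeta|\le1/\varrho$. By Hurwitz's theorem, $\mathcal L\bar W$ has none in $\operatorname{Re}s>-r$. Hence $\gamma=(1/\mathcal L\bar W-m-Ms^2)/s$ has the stated properties.

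Karamata's Tauberian theorem [5, Section XIII.5] turns $s\mathcal L\bar\Gamma(s)\to\chi_2$ into $\int_0^t\bar\Gamma\sim\chi_2t$ as $t\downarrow0$. Also $\bar\Phi(t)\to2\chi_3$ and $\bar Q((0,t])\to0$. It follows that $\bar W(t)\sim t/M$.

(3) Below, $\bar C$ denotes constants independent of $h$ and $k$. By (5.10) and $mW(1)=1+mh^2$, we have $w=w^0+w'$, where

$$w^0_k=mx_0\sum_{j>k}W_j,\qquad w'_k=-\sum_{j\le k}W_{k-j}u_j.$$

By (5.5), $\|w_k^0\|\le\bar Ce^{-r''kh}R$ for a fixed $r''\in(r',r)$ and all small $h$.

For small $h$, the map that sends $w_k$ to $u_k$ is defined on all of $\mathbb R^d$ and is $2\bar L$-Lipschitz, as in (4.3). Let $u'_k$ be its value at $w'_k$, and put $g=u-u'$. Then $\|g_k\|\le2\bar L\|w_k^0\|$.

Now repeat the first three steps with $\varrho=e^{-r'h}$. Then $h\sum_k\varrho^{-k}\|\hat g_k\|\le\bar CR$. Introduce the momenta

$$Z_k=h\sum_{j\le k}\varrho^{-j}e^{\mathrm ij\theta}\hat u_j\in L^2(\nu;\mathbb C^d),\qquad Z_{-1}=0.$$

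The factorization (5.4) gives

$$\varrho^{-k}\check w'_k=-h\operatorname{Re}\int e^{-\mathrm ik\theta}(Z_k+Z_{k-1})\,d\nu,\qquad\|Z_k\|^2=-\sum_{l\le k}\varrho^{-2l}\langle\hat u_l,\check w'_l\rangle.$$

Applying (5.6) to $(u',w')$, we obtain

$$\|Z_k\|^2\le\sum_{l\le k}\varrho^{-2l}\|\hat g_l\|\,\|\check w'_l\|\le2\bar CR\max_{l\le k}\|Z_l\|.$$

Thus $\|Z_k\|\le2\bar CR$ and $\|\check w'_k\|\le4\bar CRh\varrho^k$. Since $\Gamma_j\le\varrho^{2j}$, it follows that $\|w'_k\|\le4\bar CR\,h\varrho^k/(1-\varrho)$. The ratio $h/(1-\varrho)$ is bounded and $\|y_k\|\le2\|w_k\|$. Letting $h\to0$ proves item 3.

(4) The function $W$ is a quotient of two polynomials of degree at most $n$ in the variable $(1-\zeta)/h$. Normalize their joint vector of coefficients and extract a limit. This shows that $\mathcal L\bar W$ is a quotient of two such polynomials in $s$.

By item 2, the numerator has degree at most $n-2$. So $\gamma$ is rational with at most $n-2$ poles, and it is proper because $\gamma(s)=o(s)$. If $\gamma$ is constant, it is positive, since $\mathcal L\bar W$ has no poles in $\operatorname{Re}s>-r$. $\square$

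### 5.2 Optimality

The papers [2, 17] look for the best constant friction in (1.3). The construction above allows us to compare all the friction laws, with or without memory, that arise from algorithms (5.1).

**Theorem 5.2.** *In the situation of Theorem 5.1,*

$$\frac12\le M\le\frac m{2r^2}.$$

*If the upper bound is attained, then $\gamma\equiv3Mr$. In that case (5.9), written in the time variable $t/\sqrt M$, is Polyak's equation (1.3) with $\bar b=3/\sqrt2$.*

*Proof.* The lower bound holds because each $\chi_i\le1$. The upper bound is (5.11).

Equality in (5.11) requires that $\bar Q$ and $\bar\nu$ be concentrated at 0, and that $(s+2r)\mathcal L\bar\Gamma(s)=\chi_2$ for $s\ge0$. Then

$$1/\mathcal L\bar W(s)=M(s+r)(s+2r)=Ms^2+3Mrs+m.$$

Hence $\gamma\equiv3Mr$ and $\bar b=3Mr/\sqrt{Mm}=3/\sqrt2$. $\square$

**Remark 5.3.** The triple momentum method [21] has $r=\sqrt m$, so it attains both bounds. Among constant frictions, the value $3/\sqrt2$ is singled out in [2, 14]. For the fixed-memory families that [14] assumes to be of second order, that paper proves the upper bound, and it proves the lower bound under an additional frequency-domain condition. Theorem 5.2 needs neither structural assumption.

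## 6. Interleaved and other methods

Simple examples explain the form of Theorem 4.1.

*Subsequences are necessary.* Use Nesterov's method with step size $1/L$ when $N$ is even, and with step size $1/(2L)$ when $N$ is odd. The two subsequences have different limits.

*Several particles are necessary.* Run those two methods side by side, one on the odd indices $k$ and the other on the even ones. The resulting algorithm is accelerated. Its iterates accumulate on the two curves $x(t/2)$ and $x(t/(2\sqrt2))$, where $x$ solves (1.2). Theorem 5.1 shows that time invariance rules out this behaviour in the strongly convex setting.

*A bound on the last iterate alone is not enough.* An algorithm could place half of its points arbitrarily far away and ignore the gradients found there. The distribution of its iterates would then have no limit.

Our results concern scalar coefficients fixed in advance, so they do not cover line searches or adaptive restarts. We also do not claim that every system (2.8) or (5.9) is a limit of accelerated algorithms. The Heavy Ball method shows that discretizing an equation with inertia is not sufficient for acceleration [6, 17]. For the two classes of algorithms considered here, Theorems 4.1 and 5.1 show that, along subsequences, it is necessary.
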